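# An Inverse-Square Law for Link Scheduling with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) schedules each wireless link from a neighborhood of some radius $R$ in the conflict graph. Transferability results show that such a policy behaves alike on small and large networks, but not how close to optimal it can be. Known guarantees for local schedulers lose a share of order $1/R$ of the capacity. This work shows that a minimum rate requirement on each link changes this exponent. On every two-dimensional network of bounded geometry under primary interference, every feasible rate vector with entries bounded below can be delivered with mean error $O(R^{-2}\log^{13}R)$. The network may be irregular, non-bipartite and fully loaded. The exponent is optimal on the grid, and the result fails without minimum rates or for general conflict graphs. As a consequence, accuracy $\varepsilon$ requires GNNs of radius $\tilde\Theta(\varepsilon^{-1/2})$. On perturbed grids, training with $\tilde O(1/\varepsilon)$ users gives this accuracy at every larger scale.

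## I. Introduction

Graph Neural Networks are attractive for link scheduling because their weights do not depend on the size of the network. Garcia Camargo, Wang and Ribeiro [1] train them on small conflict graphs, with a minimum rate for every link, and observe that they perform well on much larger ones. Their analysis, extended in [2], compares one GNN across scales. It assumes that the graphs are close to grids in operator norm, and it has a boundary term of order $R/\sqrt m$ for radius $R$ and training size $m$. It leaves open how far the best GNN is from the best schedule.

Existing results suggest a loss of order $1/R$. Augmentations of length $O(k)$ achieve a share $k/(k+2)$ of the capacity region [3], and graph partitioning gives a similar tradeoff [4]. On graphs of bounded growth, a $(1-\varepsilon)$-approximate matching can be found with radius $O(\varepsilon^{-1}\log\varepsilon^{-1})$ [5]. Radius $\Omega(1/\varepsilon)$ is needed on regular graphs of bounded degree [6]. Recent transfer bounds for optimal values on hyperfinite graphs likewise pay for the edges cut by a partition [7].

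We show that the minimum rate requirement of [1] makes this boundary loss avoidable. For two-dimensional networks (Sections II and III), any feasible rates that respect the requirement can be delivered with mean error $\tilde O(R^{-2})$. The same accuracy is attained for strongly concave utility maximization and for GNNs trained on small networks (Section IV). Lower bounds show that the exponent is optimal and that both minimum rates and primary interference are needed (Section V). In contrast to [3], [4], our guarantee is an average over links, and the policy is given its target rates or its utility.

The closest precedent is due to Bowen, Kun and Sabok [8]. They round everywhere positive fractional perfect matchings to measurable ones in one-ended hyperfinite bipartite graphings. The idea that positivity and two-dimensionality together help rounding is theirs. Their theorem does not bound the radius and does not face odd-set constraints, which are the two difficulties addressed here.

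## II. Link Scheduling on Conflict Graphs

Let $G=(V,E)$ be a network with users $V$ and $m=|E|$ links. Under primary interference, two links conflict when they share a user. We write $\mathbf A$ for the adjacency matrix of the conflict graph and $\operatorname{dist}$ for its distance. A random schedule $p(1),\dots,p(T)\in\{0,1\}^E$ achieves the rates

$$r=\frac1T\sum_{t=1}^T\mathbb E\big[p(t)\odot[\mathbf 1-\mathbf Ap(t)]_+\big].\tag{1}$$

The successful links in a slot form a matching. Hence $r$ lies in the capacity region $P(G)$, the convex hull of the matchings of $G$.

### A. Optimal Scheduling with Minimum Rates

Given a utility $\varphi$ and a requirement $\Delta>0$, the optimal rates solve

$$\mathrm{OPT}=\max\Big\{\sum_e\varphi(x_e):\ x\in P(G),\ x\ge\Delta\mathbf 1\Big\}.\tag{2}$$

The choice $\varphi(x)=x$ is the long-horizon form of the problem in [1]. A scheduler must choose rates $x$ and then deliver them. We measure the second task by the loss

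$$\mathcal L=\frac1m\|r-x\|_1.\tag{3}$$

When $x$ maximizes the sum rate, $\mathcal L$ bounds both the optimality gap and the constraint violation per link.

### B. Local Policies

A policy has *radius* $R$ if the decision of each link depends only on its ball of radius $R$ in the conflict graph and on the signals in that ball. The permitted signals are the targets $x_e$, independent and identically distributed random labels, and anything common to all links, such as the slot index. Positions are not available. Local computation is unrestricted.

## III. Training on Small Networks

### A. Graph Neural Networks

We use the architecture of [1] with several features per link, as in [2]. Its layers are

$$\mathbf X_l=\gamma\Big(\sum_k\mathbf A^k\mathbf X_{l-1}\mathbf H_{lk}\Big),$$

where $\gamma$ is the ReLU. A link transmits when its output exceeds $1/2$. The radius is the sum of the degrees of the filters. The input of a link is a one-hot encoding of its quantized target and of a random symbol drawn in each slot.

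### B. Two-Dimensional Deployments

**Definition 1.** Let $D\ge2$. A network whose users lie in a square is *$D$-uniform* if:

1. every point of the square is within distance $D$ of a user;
2. every unit disk contains at most $D$ users;
3. every link has length at most $D$;
4. any two users at distance $d$ are joined by a path of at most $D(d+1)$ links.

Links may cross, and no closeness to a grid is required. A random geometric graph with $n$ users at unit density and radius a large multiple of $\sqrt{\log n}$ is $O(\log n)$-uniform with high probability.

For training we use a *stationary perturbed grid*. User $i\in\mathbb Z^2$ is displaced by at most $\xi$, and users within distance $r_0\ge1+2\xi$ are linked. The targets satisfy $x\ge\Delta\mathbf 1$ and are feasible on every finite subgraph. Displacements and targets are jointly stationary, with arbitrary dependence. The network $G_W$ induced on $\{1,\dots,W\}^2$ is $D$-uniform for some $D=D(\xi,r_0)$. Its mean loss is $\bar{\mathcal L}_W=W^{-2}\,\mathbb E\|r-x\|_1$.

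## IV. Optimality and Transferability in Two-Dimensional Networks

Our main result concerns the delivery of given rates.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For all $D\ge2$, $\Delta\in(0,1]$ and $R\ge3$, there is a collision-free policy of radius $R$ such that, on every $D$-uniform network and for every $x\in P(G)$ with $x\ge\Delta\mathbf 1$,*

$$\mathcal L\le\Big(\frac D\Delta\Big)^{c_0}\frac{\log^{13}R}{R^2}.\tag{4}$$

*Proof.* See Appendix A. ∎

The target may lie on any face of the capacity region compatible with the requirement, so no spare capacity is assumed.

The policy divides the network by random walls. Silencing the walls would cost $1/R$. Instead, each wall draws its own matching, and the rates are blended from that matching back to $x$ across a strip. The blend violates the capacity constraints, and the minimum rate provides room to repair it. We show that only one conserved flow can obstruct the repair in each region, even in the presence of tight odd sets. The wall cancels this flow by balancing a small number of linear statistics of its matching. The remaining loss is controlled by the places where two walls meet, which have density $\tilde O(R^{-2})$.

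For strongly concave utilities, the policy can also find the rates.

**Theorem 2.** *Let $\varphi$ be continuously differentiable and strongly concave on $[0,1]$. For every $R\ge3$ there is a policy of radius $R$, with only random labels as input, such that on every $D$-uniform network for which (2) is feasible,*

$$\sum_e\varphi(r_e)\ge\mathrm{OPT}-Cm\frac{\log^{13}R}{R^2},\qquad\sum_e[\Delta-r_e]_+\le Cm\frac{\log^{13}R}{R^2}.$$

*Here $C$ depends only on $D$, $\Delta$ and $\varphi$.*

*Proof.* See Appendix B. ∎

Theorem 2 covers proportional fairness, with the logarithm continued as a quadratic below $\Delta$. We next show that the bound of Theorem 1 is attained by GNNs and is inherited by any GNN that trains well on a small network.

**Theorem 3.** *For all $D$, $\Delta$ and $R\ge3$, there is a GNN architecture with $2R$ layers, radius $R$ and width independent of the network size, with the following properties.*

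*(a) One choice of weights satisfies (4), with a larger $c_0$, on all the instances of Theorem 1.*

*(b) For a stationary perturbed grid there are $\kappa,C>0$, depending only on $\xi,r_0,\Delta$, such that the following holds with $R=\lfloor\kappa W\rfloor$. Any weights whose training loss $\bar{\mathcal L}_W$ is within $\tau$ of the infimum satisfy*

$$\bar{\mathcal L}_{W'}\le4\tau+C\frac{\log^{13}W}{W^2}\qquad\text{for every }W'\ge W.\tag{5}$$

*Proof.* See Appendix C. ∎

Training with $m$ links therefore gives loss $\tilde O(1/m)$ at every larger scale. The loss is measured against the target itself, and no Lipschitz condition is placed on the filters.

## V. Tightness and the Role of the Assumptions

**Theorem 4.** *Fix any policy of radius $R$ and any horizon $T$, and put $q=2R+9$. As $W\to\infty$:*

*(a) on the $W\times W$ grid with $x=\frac14\mathbf 1$, we have $\liminf\mathcal L\ge1/(4q^2)$;*

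*(b) on the same grid with $x=\frac12$ on horizontal links and $x=0$ on vertical links, we have $\liminf\mathcal L\ge1/(4q)$;*

*(c) if the conflict graph is itself the $W\times W$ grid and $x=\frac12\mathbf 1$, we have $\liminf\mathcal L\ge1/(2q)$.*

*A centralized scheduler delivers each of these targets exactly.*

*Proof.* See Appendix D. ∎

Part (a) shows that Theorem 1 is optimal up to logarithms, and that (5) is optimal up to logarithms among policies of radius $O(W)$. Its proof does the same for Theorem 2 when $\varphi$ is increasing and $\Delta\le1/4$. Parts (b) and (c) show that the minimum rate and the primary interference model are both necessary.

## VI. Conclusions

With minimum rates, the worst-case cost of scheduling a two-dimensional network locally is $R^{-2}$ up to logarithms. This determines the radius that a GNN needs and yields a training size of $\tilde O(1/\varepsilon)$.

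The result concerns what local policies can achieve. Our constants and GNN widths are large, and we make no claim that gradient descent finds the weights. For the linear utility, the optimal rates must be supplied as input. Networks with arbitrarily large holes are covered only by letting $D$ grow. It remains open whether the logarithms can be removed and whether the bound can be made to hold for every link separately.

## VII. Appendix

### A. Proof of Theorem 1

We fix notation, prove four lemmas, and then construct the policy.

#### 1) Conventions

The letter $C$ denotes a quantity bounded by an absolute power of $D/\Delta$, and *near* means within distance $C$. Put $L=\lfloor R/30\rfloor$ and $\Lambda=C_*\log R$. Here $C_*$ is a power of $D/\Delta$, chosen last and large enough to dominate every $C$.

We prove $\mathcal L\le C\Lambda^{13}/L^2$, so we may assume $L\ge\Lambda^6$. If the conflict graph has diameter at most $L$, all links detect this, and the link with the smallest label samples a matching with mean $x$. We assume from now on that the diameter is larger.

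Divide the square dyadically into equal *tiles* of side between $3D$ and $6D$. Each tile has between $1$ and $C$ users, and users in equal or adjacent tiles are joined by at most $C$ links. Conflict balls of radius between $L$ and $3L$ have between $L^2/C$ and $CL^2$ links. A *block* is a square of tiles, and its side is counted in tiles.

For $S\subset V$, let $E(S)$ be the links inside $S$ and $\partial S$ the links leaving it. If at most $k$ links of $\partial S$ are near a block $Q$, then, counting users,

$$\min(|S\cap Q|,|Q\setminus S|)\le Ck^2.\tag{6}$$

Indeed, choose one user per tile. The tiles whose chosen user is in $S$ have at most $Ck$ boundary edges in the grid $Q$, so they or their complement number at most $(Ck)^2$. At most $Ck$ users disagree with the chosen user of their tile.

We also use the Poincaré inequality on a block of side $q$, where $\bar\alpha$ is the mean of $\alpha$:

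$$\sum_z|\alpha_z-\bar\alpha|\le2q\sum_{z\sim z'}|\alpha_z-\alpha_{z'}|.\tag{7}$$

Matchings are identified with their indicator vectors, and $y(F)=\sum_{e\in F}y_e$. By Edmonds' theorem [9], $P(G)$ consists of the vectors $y\ge0$ with $y(\partial\{v\})\le1$ for all users and $y(E(S))\le(|S|-1)/2$ for all odd sets. It suffices to check sets that are connected in the support of $y$. The constraint for $S$ can be written

$$\sum_{v\in S}\lambda_v\ge1,\qquad\lambda_v=1-y(\text{links from }v\text{ into }S).\tag{8}$$

A constraint $a$ has link set $E_a$ and slack $\sigma_y(a)$. The slack of a matching is a nonnegative integer.

Let $K\ge1/\Delta$ be a large power of $D/\Delta$, determined in Step 6 by constants that do not depend on later choices. Let $s\le C$ exceed the bound in (6) for $k=K$. The *small* constraints are those of users and of connected odd sets with $3\le|S|\le s$. Let $B$ be their matrix, and locate each at the tile of one of its users. On vectors indexed by small constraints we use the dual norms

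$$\|\zeta\|=\max_z\sum_{a\text{ at }z}|\zeta_a|,\qquad\|h\|_*=\sum_z\max_{a\text{ at }z}|h_a|.$$

Let $\operatorname{viol}_y(e)$ be the largest violation $[-\sigma_y(a)]_+$ among small constraints containing $e$. Then $\|Bu\|_*\le C\|u\|_1$ and $\|\operatorname{viol}_y\|_1\le C\|[-\sigma_y]_+\|_*$.

#### 2) Tight sets and alternating paths

The first lemma is a form of the classical contraction of tight sets [10].

Let $U$ be a graph and let $\bar x\in P(U)$ be positive on every link. Consider the constraints, of any size, that are tight for $\bar x$. Let $\mathcal F$ be the set of matchings tight on all of them. Call a vector *tangent* if it sums to zero on the link set of each of them.

**Lemma 1.** *The users of $U$ can be partitioned into nodes, each a singleton or a tight odd set, with the following properties. Let $H$ be the multigraph obtained by contracting the nodes. Call a node free if some member of $\mathcal F$ has no link leaving it.*

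*(a) Take a matching of $H$ that covers all non-free nodes. Fill each node as in any member of $\mathcal F$ that leaves it by the same link, or by no link if the node is uncovered. The result belongs to $\mathcal F$.*

*(b) Fix such fillings $F(X,e)$ for each node $X$ and each $e\in\partial X$, and $F(X,\emptyset)$ for each free $X$. Put $F(X,\emptyset)=0$ otherwise. If a vector $u$ on the links of $H$ sums to zero at every non-free node, then the following vector is tangent:*

$$\Gamma u=u+\sum_X\sum_{e\in\partial X}u_e\big(F(X,e)-F(X,\emptyset)\big).$$

*Proof.* For integer weights, the dual of the maximum-weight matching program has an optimal solution whose odd sets form a laminar family [11]. Take as weights the sum of the rows tight for $\bar x$, so that the optimal matchings are those in $\mathcal F$. Since $\bar x$ is optimal and positive, all dual link inequalities are equalities. By complementary slackness, a matching is in $\mathcal F$ as soon as it covers the tight users and is tight on the laminar family.

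Extend this family to a maximal laminar family of tight odd sets. The nodes are its maximal members and the remaining users. Membership in $\mathcal F$ can then be checked node by node, which proves (a).

The point $\bar x$ is a mixture of all members of $\mathcal F$ with positive weights, and each member has at most one link leaving any node. Hence the restriction $\bar x_H$ lies in $P(H)$, and its tight nodes are exactly the non-free ones. No odd set of three or more nodes is tight, since its union could be added to the laminar family.

For small $\delta>0$, it follows that $\bar x_H+\delta u$ is a mixture of matchings of the kind in (a). On these matchings, filling is the map $\Gamma$ plus a constant. Thus $\delta\,\Gamma u$ is a difference of two mixtures of members of $\mathcal F$. ∎

If a constraint $a$ is tight for two matchings $M$ and $M'$, then $(M\triangle M')\cap E_a$ consists of cycles and at most one path of even length. For an odd set, this holds because each matching covers all but one of its users internally.

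We record the effect of cutting $M\triangle M'$ at a user $v$ by a vector $\mu(M,M',v)$ indexed by small constraints. Its entry at $a$ is $1$ if both of the following hold, and $0$ otherwise:

- $v$ has links $e\in M\setminus M'$ and $e'\in M'\setminus M$, both in $E_a$;
- the component, followed from $v$ through $e$, leaves $E_a$ or ends after an odd number of links.

Let $U_z$ and $U_z^+$ be the subgraphs induced by the users within $k_0$ and $2k_0$ tiles of the tile $z$, where $k_0\le C$ is chosen below. For weights $\omega\ge0$, define the local energy

$$\mathcal E_z(\zeta;\omega)=\sum_{e\in U_z}|(B^\top\zeta)_e|+\sum_{a:\,E_a\subset U_z}\omega(a)|\zeta_a|.$$

The next lemma says that all cuts at one place are equivalent up to sign.

**Lemma 2.** *For every tile $z$ there is a linear functional $\alpha_z$ with $|\alpha_z(\zeta)|\le C\|\zeta\|$ and the following properties. For adjacent tiles,*

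$$\big||\alpha_z(\zeta)|-|\alpha_{z'}(\zeta)|\big|\le C\,\mathcal E_z(\zeta;\sigma_x).\tag{9}$$

*For any matchings $M,M'$ and any user $v$ in $z$ that lies on a path component of $(M\triangle M')\cap U_z$,*

$$|\langle\zeta,\mu(M,M',v)\rangle|\le|\alpha_z(\zeta)|+C\,\mathcal E_z(\zeta;\sigma_x+\sigma_M+\sigma_{M'}).\tag{10}$$

*Proof.* We first make the nearly tight constraints exactly tight. Let $n_0\le C$ bound the number of links in every $U_z^+$, and put $\eta=\Delta/(2n_0+2)$. Consider the small constraints inside $U_z^+$ with $\sigma_x\le\eta$. Their affine slack functions are spanned by at most $n_0+1$ of them. By Markov's inequality, a random matching with mean $x$ is tight on these, and hence on all of them, with probability at least $1-\Delta/2$. Its conditional mean $x_z\in P(G)$ is tight on all of them and is at least $\Delta/2$ on every link.

Let $S$ be an odd set in $U_z^+$ that is tight for $x_z$. By (8), $|\partial S|\le2/\Delta$. Applying (6) to the whole square gives $|S|\le s_1$, where $s_1\le C$ does not depend on $k_0$. The set $S$ is also connected, because an odd component contributes at least $1$ to (8) and any other component contributes a positive amount.

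*A reference path.* Apply Lemma 1 to $x_z$ on $U_z^+$. Choose a link $e$ leaving the node of some user in $z$, and let $v_z$ be an endpoint of $e$. The component of $H$ containing $e$ has a free node, since one of its users has a link leaving $U_z^+$.

Take two copies of this component and join the two copies of each free node by a new edge. The result is connected. Doubling members of $\mathcal F$ shows that each of its edges is in a perfect matching. Little's theorem [12] states that any two edges of such a graph lie on a cycle that is the symmetric difference of two perfect matchings.

Apply this to $e$ and one new edge, and restrict to the first copy. We obtain two matchings that cover the non-free nodes and whose symmetric difference is a union of paths containing $e$. Complete them in the same way on the other components of $H$, and fill them by Lemma 1(a). The resulting matchings $M_z,M_z'$ are tight on every small constraint in $U_z^+$ with $\sigma_x\le\eta$. The user $v_z$ lies on a path component of their symmetric difference. Define

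$$\alpha_z(\zeta)=\langle\zeta,\mu(M_z,M_z',v_z)\rangle.$$

*Comparison of two paths.* Let $(M,M',v)$ be either as in (10) or the reference triple of an adjacent tile. Call a small constraint inside $U_z$ *clean* if $\sigma_x\le\eta$ and it is tight for $M$ and $M'$. Apply Lemma 1 on $U_z$ to the average $\bar x$ of $x_z,M,M',M_z,M_z'$. All four matchings belong to $\mathcal F$, and every clean constraint is tight for $\bar x$. Every node is connected and has at most $s_1$ users, because a set tight for $\bar x$ is tight for $x_z$.

Let $\Pi$ be the path through $v$. Let $p$ be the restriction of $M-M'$ to the part of $\Pi$ that starts at $v$ with its link in $M$. Take $p=0$ if $v$ is an endpoint. By the even-path property above, $Bp=\mu(M,M',v)$ on clean constraints.

Let $X$ be the node of $v$, and let $p_H$ be the restriction of $p$ to $H$. The links of $\Pi$ touching any node form a single subpath. At a non-free node, this subpath enters and leaves by links of opposite signs. Therefore $p_H$ sums to zero at all non-free nodes other than $X$. It sums to $\pm1$ at $X$ if $X$ is non-free.

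On the links touching a node $Y\ne X$, the vector $p$ is either zero or equal to $M-M''$, where $M''=M\triangle\Pi\in\mathcal F$. By Lemma 1(a), replacing the part of $M$ or $M''$ inside $Y$ by the fixed filling changes it by a tangent vector. Hence $p-\Gamma p_H$ is a tangent vector plus a bounded vector supported inside $X$. The same statements hold for the vector $\tilde p$ and the node $\tilde X$ of the triple $(M_z,M_z',v_z)$.

Join $X$ to $\tilde X$ by a short simple path in $H$, and let $\pi$ alternate between $1$ and $-1$ along it. Take $\pi=0$ if the nodes coincide. We can choose signs so that $p_H\pm\tilde p_H\pm\pi$ sums to zero at every non-free node. By Lemma 1(b), $p\pm\tilde p+u$ is tangent for some $u$ with bounded entries.

The support of $u$ lies within a distance of $z$ that does not depend on $k_0$. Choose $k_0$ so that all small constraints reaching within that distance lie inside $U_z$. Then

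$$\mu(M,M',v)\pm\mu(M_z,M_z',v_z)+Bu$$

has entries at most $C$ in absolute value and is supported on the constraints in $U_z$ that are not clean. Pair it with $\zeta$. The indicator of not being clean is at most $\sigma_x/\eta+\sigma_M+\sigma_{M'}$, which gives (10). For the reference triple of an adjacent tile it is at most $\sigma_x/\eta$, which gives (9). ∎

#### 3) Repairing a blend

Let $\psi$ be a function on links, and let $\psi_a$ be its value at a fixed link of $E_a$. The blend $x+\psi\odot(M-x)$ has slack

$$(1-\psi_a)\sigma_x(a)+\psi_a\sigma_M(a)-b_a,\qquad b_a=\sum_{e\in E_a}(\psi_e-\psi_a)(M-x)_e.\tag{11}$$

We want to cancel the error $b$ by a small correction.

**Lemma 3.** *Let $Q$ be a block of side $q\ge\Lambda/3$. Suppose that $\psi$ changes by at most $\beta\le1/q$ between adjacent links near $Q$. There are a number $t\le Cq\beta$ and $O(\log q)$ vectors $g_k$, supported near $Q$ with $\|g_k\|_\infty\le C$, such that the following holds. For every matching $M$ there are $c$ and $h\ge0$ with $\|c\|_\infty\le t$ and*

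$$|b_a+(Bc)_a|\le t\big(\sigma_x(a)+\sigma_M(a)\big)+h_a\quad\text{for all }a\text{ located in }Q,$$

$$\|h\|_*\le C\Big(1+\sum_k|\langle g_k,M-x\rangle|\Big).$$

*The vector $c$ is supported on interior links, meaning links all of whose small constraints are located in $Q$.*

*Proof.* For $\zeta$ supported on the constraints located in $Q$, define

$$\mathcal E(\zeta)=\sum_{e\text{ interior}}|(B^\top\zeta)_e|+\sum_a\sigma_x(a)|\zeta_a|,\qquad\mathcal E_M(\zeta)=\mathcal E(\zeta)+\sum_a\sigma_M(a)|\zeta_a|.$$

By the minimax theorem, the least possible $\|h\|_*$ equals

$$\max_{\|\zeta\|\le1}\ \langle\zeta,b\rangle-t\,\mathcal E_M(\zeta).\tag{12}$$

Remove a border of width $C$ from $Q$ to obtain a block $Q^\circ$ such that all links of $U_z$ are interior for $z\in Q^\circ$. Put $\mathcal N(\zeta)=\sum_{z\in Q^\circ}|\alpha_z(\zeta)|$. We claim that

$$|\langle\zeta,b\rangle|\le C\beta\big(\mathcal N(\zeta)+\mathcal E_M(\zeta)+q\|\zeta\|\big).\tag{13}$$

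Let $M'$ be a random matching with mean $x$. Then $b$ is the mean of the vector $b'$ obtained by using $M'$ in place of $x$ in (11). Call a cycle $\Pi$ of $M\triangle M'$ *short* if it has at most $n_0$ links. Let $d_\Pi$ be the restriction of $M-M'$ to it, and let $\psi_\Pi$ be one value of $\psi$ on it. On every constraint tight for both matchings,

$$b'=\sum_{\Pi\text{ short}}B\big((\psi-\psi_\Pi)\odot d_\Pi\big)+\sum_v(\psi_{e(v)}-\psi_{e'(v)})\,\mu(M,M',v).\tag{14}$$

Here $v$ ranges over the users of degree two on the other components, and $e(v)\in M$ and $e'(v)\in M'$ are its links. To verify (14), note that every component has signed sum zero on $E_a$, and group the links of the even path in $E_a$ into consecutive pairs.

On all other constraints in $Q$, both sides of (14) are at most $C\beta$ in absolute value, and $\sigma_M+\sigma_{M'}\ge1$. Pair (14) with $\zeta$. Terms near the border of $Q$ contribute at most $C\beta q\|\zeta\|$. The remaining short cycles contribute at most $C\beta\,\mathcal E(\zeta)$, and (10) bounds the remaining users. Averaging over $M'$ proves (13).

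If $\|\zeta\|\le1$, then $\mathcal N(\zeta)\le Cq^2$. Divide the vectors with $\|\zeta\|\le1$ and $\mathcal N(\zeta)\ge1$ into $O(\log q)$ classes $2^j\le\mathcal N\le2^{j+1}$. Let $\zeta_j$ minimize $\mathcal E$ in each nonempty class. The vectors $g_k$ are the coefficient vectors of the following linear functions of $M-x$:

$$\langle\zeta_j,b\rangle,\qquad\sum_a|\zeta_j(a)|\big(\sigma_M(a)-\sigma_x(a)\big).$$

They do not depend on $M$. Write $\Theta=\sum_k|\langle g_k,M-x\rangle|$.

Take $\zeta$ in class $j$, and put $\zeta'=\zeta_j\,\mathcal N(\zeta)/\mathcal N(\zeta_j)$. Then $\|\zeta'\|\le2$ and $\mathcal E(\zeta')\le2\mathcal E(\zeta)$. Write $\alpha$ and $\alpha'$ for the functions $z\mapsto\alpha_z(\zeta)$ and $z\mapsto\alpha_z(\zeta')$ on $Q^\circ$.

By (9) and (7), each of $|\alpha|$, $|\alpha'|$, $|\alpha+\alpha'|$ and $|\alpha-\alpha'|$ is within $Cq\,\mathcal E(\zeta)$ of its mean in $\ell^1$. The first two have equal means, and pointwise

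$$\min(|\alpha+\alpha'|,|\alpha-\alpha'|)=\big||\alpha|-|\alpha'|\big|.$$

Hence one of the two vectors $\zeta''=\zeta\pm\zeta'$ satisfies $\mathcal N(\zeta'')\le Cq\,\mathcal E(\zeta)$. It also satisfies $\|\zeta''\|\le3$ and $\mathcal E_M(\zeta'')\le5\mathcal E_M(\zeta)+2\Theta$. Since $|\langle\zeta',b\rangle|\le2\Theta$, applying (13) to $\zeta''$ gives

$$\langle\zeta,b\rangle\le Cq\beta\,\mathcal E_M(\zeta)+C(1+\Theta).$$

When $\mathcal N(\zeta)<1$, the same bound follows directly from (13). Taking $t=Cq\beta$ in (12) completes the proof. ∎

#### 4) Balanced sampling

The next lemma combines the rounding argument of [13] with the merging of matchings in [14], [15].

**Lemma 4.** *Let $x\in P(U)$, where $U$ has $n\ge2$ links, and let $g_1,\dots,g_N$ be vectors, $N\ge1$. There are a random matching $M$ and a random vector $w$ with $\mathbb Ew=x$ such that, in every outcome, $\langle g_k,w-x\rangle=0$ for all $k$ and $\|M-w\|_1=O(N\log^2n)$.*

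*Proof.* First consider a mixture of two matchings. List the links of their symmetric difference component by component, in order along each. Give each link a coefficient in $[0,1]$ describing how far it follows the first matching. Initially the list is one interval with a constant coefficient.

In each round, halve every interval that has a fractional coefficient and more than one link. While more than $N$ intervals are fractional, some nonzero change of their coefficients preserves all $N$ linear functions. Move in this direction or its opposite until a coefficient reaches $0$ or $1$, with probabilities that preserve the mean.

After $\lceil\log_2n\rceil$ rounds, at most $N$ single links are fractional, and there are $O(N\log n)$ intervals. Round these links arbitrarily. Conflicts occur only at the ends of intervals and at the closing user of a cycle that contains such an end. Deleting $O(N\log n)$ links therefore gives a matching.

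In general, write $x$ as a mixture of at most $n+1$ matchings and merge them along a balanced binary tree. At each of its $O(\log n)$ levels, the mixture receives a mean-zero increment orthogonal to all $g_k$, and an error of $\ell^1$ norm $O(N\log n)$. Let $w$ be $x$ plus the sum of these increments. ∎

#### 5) Walls and their samples

We use balls with random radii, in the manner of [16]. Each link independently becomes a *center* with probability $\Lambda^2/L^2$. Center $o_i$ draws $\ell_i$ uniformly from $\{L+1,\dots,2L\}$. Put $f_i(e)=|\operatorname{dist}(e,o_i)-\ell_i|$, and call $\{f_i=0\}$ its *wall*.

Let $f(e)\le\rho(e)$ be the two smallest entries of the list formed by all $f_i(e)$ and two copies of $L$. Both functions are $1$-Lipschitz. For $k<L$, the event $\rho(e)\le k$ requires two distinct centers with $f_i(e)\le k$. A union bound, followed by a dyadic sum, gives

$$\Pr(\rho(e)\le k)\le\frac{C\Lambda^4(k+1)^2}{L^2},\qquad\mathbb E\,(1+\rho(e))^{-2}\le\frac{C\Lambda^5}{L^2}.\tag{15}$$

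Call $e$ a *junction link* if $\rho(e)<2\Lambda^3$. Their expected number is at most $Cm\Lambda^{10}/L^2$. Define the *zone* of center $i$ and, wherever $\rho>0$, the blending profile by

$$Z_i=\{e:\ \rho(e)\ge\Lambda^3,\ f_i(e)\le\rho(e)/2\},\qquad\psi=\frac1{1+\exp(-\Lambda(1-4f/\rho))}.$$

Zones are well separated. If $e\in Z_i$ and $e'\in Z_j$ are at distance $d$, with $i\ne j$, then

$$\rho(e)\le f_j(e)\le\rho(e')/2+d\le\rho(e)/2+3d/2,$$

so $d\ge\rho(e)/3$.

Center $i$ chooses a law for a matching $M_i$ and a vector $c_i$ with $|c_i|\le(1-\psi)\Delta/2$ on $Z_i$. It sets

$$y^i=x+\mathbf 1_{Z_i}\odot\big(\psi\odot(M_i-x)+c_i\big).$$

Among all such laws it picks one that minimizes

$$\mathrm{cost}_i=\|\mathbb Ey^i-x\|_1+\mathbb E\|\operatorname{viol}_{y^i}\|_1,$$

with the walls held fixed. By convexity, $c_i$ can be taken to be a function of $M_i$, so the minimum is attained. This choice depends only on the ball of radius $6L$ and does not use positions. We claim that, on average over the walls,

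$$\mathbb E\sum_i\mathrm{cost}_i\le Cm\Lambda^{13}/L^2.\tag{16}$$

To prove this, we exhibit one good law for each nonempty zone. Call a dyadic block of side $q$ *admissible* if $\rho\ge\Lambda^2q$ on all links with an endpoint in it. Tiles near a zone are admissible, and the whole square is not. Consider the maximal admissible blocks in which some small constraint meeting $Z_i$ is located. They are disjoint, and we let $n_i$ be their number.

By maximality and the Lipschitz property, $\Lambda^2q/2\le\rho\le3\Lambda^2q$ near such a block. Hence $q\ge\Lambda/3$, the block is near only one zone, and the links near it lie within $3L$ of $o_i$. Each block touches at least $q^2/2$ links, so (15) gives

$$\mathbb E\sum_in_i\le C\Lambda^4\sum_e\mathbb E\,(1+\rho(e))^{-2}\le Cm\Lambda^9/L^2.\tag{17}$$

Near one block, the exponent in $\psi$ changes by $O(1/(\Lambda q))$ per step. Thus $\psi$ and $1-\psi$ each vary by a factor of at most $2$. Let $\omega$ be the minimum of $\psi(1-\psi)$ there. Lemma 3 applies with $\beta=C\omega/(\Lambda q)$ and gives $t\le C\omega/\Lambda\le\Delta\omega/4$.

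Apply Lemma 4 in the ball of radius $3L$ to the at most $C\Lambda n_i$ vectors $g_k$ of all these blocks. We obtain $M$ with $\|M-w\|_1\le C\Lambda^3n_i$. The same bound then holds for $\|\mathbb EM-x\|_1$ in this ball. Each link is in the support of at most $C\Lambda$ of the vectors $g_k$. Summing the corrections and residuals of Lemma 3 over the blocks therefore gives $c$ and $h$ with $\|h\|_*\le C\Lambda^4n_i$.

Take $M_i=M$ and $c_i=c-\mathbb Ec$. This is allowed because $2t\le(1-\psi)\Delta/2$. Averaging the inequality of Lemma 3 gives, on the constraints of each block,

$$|B\,\mathbb Ec|\le2t\sigma_x+\mathbb Eh+|\mathbb Eb|+|B(\mathbb EM-x)|.$$

Since $3t\le1-\psi_a$ and $t\le\psi_a$, formula (11) shows that $\hat y=x+\psi\odot(M-x)+c_i$ has slack at least

$$-h-\mathbb Eh-|\mathbb Eb|-|B(\mathbb EM-x)|$$

on these constraints. This vector has $\|\cdot\|_*$ norm at most $C\Lambda^4n_i$.

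On a small constraint meeting $Z_i$, the vectors $y^i$ and $\hat y$ differ only at junction links and at links with $\psi\le\exp(-\Lambda)$. The difference at each such link is at most $3\psi$, and each is near only one zone. Small constraints that do not meet $Z_i$ are satisfied by $y^i$. Together with (17) and the count of junction links, this proves (16).

#### 6) The blended rates are almost feasible

Let $y=x+\sum_i(y^i-x)$. Then $0\le y\le2$, and $y\ge(1-\psi)\Delta/2$ wherever $\psi$ is defined. Each small constraint meets at most one zone, so $\operatorname{viol}_y\le\sum_i\operatorname{viol}_{y^i}$. Put $y'_e=0$ on junction links, and elsewhere put

$$y'_e=\big[y_e-\operatorname{viol}_y(e)-100\Lambda^4/\rho(e)^2\big]_+.$$

By (15) and (16), $\mathbb E\|y-y'\|_1\le Cm\Lambda^{13}/L^2$. We show that $y'\in P(G)$.

The small constraints hold, because either all their links are zero or one link has been reduced by the full violation. Now let $S$ be odd, connected in the support of $y'$, and larger than $s$. Define $\lambda_v$ by (8) for $y'$. Applying the same reasoning to the constraint of a user $v\in S$ gives two bounds:

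- $\lambda_v\ge\min(1,y_e)$ for every link $e\in\partial S$ at $v$;
- $\lambda_v\ge\min\big(1,\min_{e\ni v}100\Lambda^4/\rho(e)^2\big)$.

For $v\in S$, let $\rho_v\ge2\Lambda^3$ and $\psi_v$ be the values of $\rho$ and $\psi$ at a non-junction link at $v$. Choose a block $Q_v$ of side $q=\lfloor\rho_v/\Lambda^2\rfloor$ that contains all tiles within $q/3$ of the tile of $v$. Near $Q_v$, the functions $\rho$ and $1-\psi$ vary by a factor of at most $2$. Since $S$ is connected, at least $s$ of its users lie in $Q_v$.

Suppose that, for some $v$, at most $K$ links of $\partial S$ are near $Q_v$. By (6) and the choice of $s$, the set $S$ contains at least $q^2/2$ users of $Q_v$. Each has $\lambda\ge2/q^2$ by the second bound, so (8) holds.

Otherwise the first bound gives, for every $v\in S$,

$$\sum_{v'\in S\setminus\{v\}}\lambda_{v'}\ge(K/C-1)\,\frac\Delta4\,(1-\psi_v).\tag{18}$$

If some link at a user $v\in S$ is in no zone, then $1-\psi_v\ge1/4$, and (18) implies (8) for large $K$. If all such links are in zones, they are in a single zone $Z_i$, by separation. Since $|S|$ is odd, some $v\in S$ is not matched inside $S$ by $M_i$. For this user, $\lambda_v\ge1-C(1-\psi_v)$, and (18) again implies (8) for large $K$.

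The two constants $C$ just used depend only on the maximum degree. This fixes $K$ and proves that $y'\in P(G)$.

#### 7) The schedule

Junction links are silent. Every other link on wall $i$ transmits exactly when it belongs to $M_i$, and the neighbors of these transmitting links are silent. A non-junction link on wall $i$ and its neighbors all lie in $Z_i$ and have $1-\psi\le\exp(1-\Lambda)$. Thus these decisions are consistent, and outside the junctions each differs from $y_e$ by at most $C\exp(-\Lambda)$.

The undecided links form components in the conflict graph. A component whose links are within distance $4L$ of one another finds the point of its own capacity region closest to $y$ in $\ell^1$. It then samples a matching with that mean. The restriction of $y'$ is a candidate, so the total error from these components is at most $\|y-y'\|_1$.

All other components are silent. A link within distance $L$ of a center is enclosed by the wall of that center, so it is not in such a component. A link has no center this close with probability at most $\exp(-\Lambda^2/C)\le L^{-2}$.

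Adding these errors, the junction links, and the bias $\|\mathbb Ey-x\|_1$ from (16), we obtain

$$\|r-x\|_1\le Cm\Lambda^{13}/L^2.$$

The schedule has no collisions, and each decision depends on a ball of radius less than $30L$. The conflict graph suffices as input, because it determines a connected network with more than four users [17]. Independent parts of the labels break ties and supply the samples. Repeating the construction in each slot proves (4). ∎

### B. Proof of Theorem 2

In this proof, constants may depend arbitrarily on $D$, $\Delta$ and $\varphi$, and we may assume that $R$ is large. Networks of conflict diameter at most $R/2$ are solved exactly, so we may also assume $|V|\ge R^2/C$. Let $\lambda=\|\varphi'\|_\infty\max_a|E_a|$, with $a$ ranging over small constraints. On the box $[\Delta,1]^E$, consider

$$J(x)=\sum_e\varphi(x_e)-\lambda\sum_a[-\sigma_x(a)]_+.$$

Its maximum is at least $\mathrm{OPT}$.

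We use Nesterov's result for a strongly concave objective with a bilinear penalty [18]. If $\varphi$ has modulus $\vartheta$ and $B$ has $N$ rows, then $k$ iterations maximize $J$ to within $O(\|B\|_2^2\lambda^2N/(\vartheta k^2))$. Each iteration multiplies by $B$ and $B^\top$ and otherwise acts coordinatewise. Here $\|B\|_2\le C$, $N\le Cm$, and one iteration has radius $C$. Uniform upper bounds can be used for $\lambda$ and $\|B\|_2$. With radius $R/2$ we therefore find $\hat x$ with $J(\hat x)\ge\mathrm{OPT}-Cm/R^2$.

Put $x_e=\max(\Delta,\hat x_e-\operatorname{viol}_{\hat x}(e))$. By the choice of $\lambda$, we have $\sum_e\varphi(x_e)\ge J(\hat x)$. Every small constraint holds, since either one of its links is reduced by the full violation or all of them equal $\Delta$, which is feasible.

Consider a connected odd set with more than $s$ users. If it has more than $K\ge1/\Delta$ boundary links, it satisfies (8). Otherwise it contains at least half of the users, by (6), and it satisfies (8) once $x$ is multiplied by $1-C/R^2$. The scaled vector is therefore in $P(G)$, and its entries are at least $\Delta/2$. Apply Theorem 1 to it with radius $R/2$. Both bounds follow because $\varphi$ is Lipschitz. ∎

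### C. Proof of Theorem 3

(a) We follow the simulation of distributed algorithms by GNNs in [19], [20]. Round the targets down to multiples of $\Delta/R^2$. They remain feasible and at least $\Delta$. Use the policy of Theorem 1 with radius $R-1$, the case of bounded $R$ being trivial.

Each random choice in that policy has a number of outcomes bounded in terms of $D$ and $R$. With a large finite alphabet, the labels in any ball of radius $R+1$ are distinct and reproduce these choices, except with probability $R^{-2}$. In $R$ rounds of message passing, each link then learns its labeled ball and computes its decision.

Only finitely many states occur, and we encode them as one-hot vectors. In one round, the new state of a link is a function of its row of $(\mathbf X,\mathbf{AX})$, which takes finitely many values. Any function on a finite set is represented exactly by one hidden ReLU layer: project injectively onto a line and interpolate. Constants are available because the entries of a one-hot vector sum to one. Thus two layers, with filters of degrees one and zero, implement each round.

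(b) Fix any weights, and assign half the error of each link to each of its users. The expected error of a user depends only on the data within index distance $j=\lceil(R+3)(r_0+2\xi)\rceil$, and on which of these indices lie in the window. Choose $\kappa$ so that $W\ge4j$ whenever $R\ge3$.

In each coordinate, classify an index as one of the first $j$, one of the last $j$, or a middle index. This gives $(2j+1)^2$ classes of users. By stationarity, users in the same class have the same expected error in $G_W$ and $G_{W'}$. Each class is larger in $G_{W'}$ by a factor of at most

$$\Big(\frac{W'-2j}{W-2j}\Big)^2\le4\Big(\frac{W'}W\Big)^2.$$

Hence $\bar{\mathcal L}_{W'}\le4\bar{\mathcal L}_W$ for all weights. By (a), the infimum of $\bar{\mathcal L}_W$ is at most $CW^{-2}\log^{13}W$, which proves (5). ∎

### D. Proof of Theorem 4

We use the standard comparison with an odd torus. The success of a link depends only on its ball of radius $R+1$. For all but $O(RW)$ links, this ball is the same as in the corresponding instance on the $q\times q$ torus. There, links with equal targets have equal rates by symmetry.

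(a) The torus has $2q^2$ links and an odd number $q^2$ of users. At most $(q^2-1)/2$ links succeed in a slot, so each rate is at most $\frac14-\frac1{4q^2}$. For increasing concave $\varphi$ and $\Delta\le1/4$, this also gives an asymptotic utility gap of at least $\varphi'(1/4)/(4q^2)$ per link.

(b) Each row is an odd cycle, so at most $(q-1)/2$ of its $q$ links succeed in a slot. Every horizontal link therefore loses at least $1/(2q)$, and these are half of all links.

(c) Each row of the conflict graph is an odd cycle, so every link loses at least $1/(2q)$.

On the grid itself, the three targets are delivered by cycling through a proper coloring of the active links with four, two and two colors, respectively. ∎
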